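# A Short Entropy Proof of Convergence for the Markov Approximation Primal-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Markov approximation solves an entropy-regularized network utility problem by running a primal-dual algorithm on rates measured from a Markov chain. Chen, Liew, Shao, and Kai proved that, in CSMA networks, this algorithm converges with probability 1. They assume smooth, increasing, strictly concave utilities with finite slope at zero, bounded iterates, and summability conditions on the step sizes and update intervals. We give a short proof of their theorem. An identity for relative entropy bounds the effect of each measurement error by one nonnegative quantity, whose mean is at most a constant divided by the update interval. Summing these means reduces the theorem to the convergence of a monotone sequence. No martingale theorem, uniformization, or spectral estimate is needed. Separately, we show that the boundedness assumption always holds, and we treat path selection when each user can obtain a positive rate.**

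***Index Terms*—CSMA, Markov approximation, network utility maximization, primal-dual algorithms, relative entropy.**

## I. Introduction

A network can often approach its best combinatorial configuration by moving at random among the feasible ones. Two examples from the Markov approximation framework of Chen, Liew, Shao, and Kai [1] are:

1) CSMA scheduling, where the configurations are the independent sets of a conflict graph;
2) path selection, where a configuration lists the paths that each user keeps open.

In both, prices determine the transition rates of a Markov chain, and the service measured from the chain is used to update the prices. The analysis has two difficulties: (i) the measurements are random; (ii) they are biased, because the chain has not reached equilibrium when the prices change.

Jiang and Walrand [2], [3] handled these difficulties separately, with a martingale argument for the first and a mixing-time bound for the second. The main convergence theorem of [1], its Theorem 2, carries their method over to a primal-dual algorithm. The same division appears in later work on optimization with growing Markov chain samples [4].

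Can a single estimate handle both difficulties? We show that it can, if the measurement error is expressed as a relative entropy. Our contributions are as follows.

1) We give a short proof of [1, Th. 2], for all utilities, step sizes, and update intervals allowed there. It uses Lagrange multipliers, basic facts on finite Markov chains, and the fact that a nonnegative random variable with finite mean is finite almost surely.
2) We show that the assumption of bounded iterates in that theorem follows from its other assumptions.
3) We prove the path-selection counterpart [1, Th. 3], whose proof is omitted in [1], provided that every user has a positive rate in some configuration.

Section II sets up the problem and states the one probabilistic lemma. Section III treats CSMA networks and compares our proof with earlier ones. Section IV treats path selection, and Section V concludes. Appendices A and B contain the proof of the main theorem. Appendices C and D serve only the two additional results. No result of [1] is used.

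## II. Markov Approximation

### A. Settings

Let $S$, $L$, and $\mathcal F$ be finite sets of users, resources, and configurations. Let $A$ be an $L\times S$ matrix of zeros and ones with no zero column, and let $B$ be a nonnegative $L\times\mathcal F$ matrix with no zero row. User rates $z$ place the load $Az$ on the resources. Time-sharing the configurations according to a distribution $q$ provides the service $Bq$.

Each utility $U_s$ is increasing, strictly concave, and continuously differentiable on $[0,\infty)$. In particular, $U_s'(0)<\infty$. We write $U'(z)=(U_s'(z_s))_{s\in S}$. Entropy and relative entropy are

$$H(q)=-\sum_f q_f\log q_f,\qquad D(q\|p)=\sum_f q_f\log\frac{q_f}{p_f},$$

with $0\log0=0$. Recall that $D(q\|p)\ge0$, with equality only for $q=p$.

For fixed $\beta>0$, the problem is

$$\mathbf{MA}:\quad \max_{z\ge0,\ q}\ \sum_s U_s(z_s)+\frac1\beta H(q)\quad\text{s.t.}\quad Az\le Bq, \tag{1}$$

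where $q$ ranges over distributions on $\mathcal F$. The feasible set is compact and convex, and the objective is continuous and strictly concave. Hence there is a unique solution $(\hat z,\hat p)$.

### B. Log–Sum–Exp Approximation and Optimality

For a price vector $\lambda\in[0,\infty)^L$, define

$$p_f(\lambda)=\frac{\exp\big(\beta(B^T\lambda)_f\big)}{Z(\lambda)},\qquad Z(\lambda)=\sum_f\exp\big(\beta(B^T\lambda)_f\big). \tag{2}$$

Substituting (2) into the definition of $D$ gives

$$\lambda\cdot Bq+\frac1\beta H(q)=\frac1\beta\log Z(\lambda)-\frac1\beta D\big(q\|p(\lambda)\big). \tag{3}$$

So $q=p(\lambda)$ is the only maximizer of the left side, and the maximum is the log–sum–exp function. This is the classical Gibbs variational principle, which appears in [1, Th. 1].

The uniform distribution and a small positive $z$ satisfy the constraints of (1) strictly. By the multiplier theorem under Slater's condition [5, Secs. 5.2.3 and 5.5.2], there is a $\hat\lambda\ge0$ such that $\hat\lambda\cdot(A\hat z-B\hat p)=0$ and $(\hat z,\hat p)$ maximizes

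$$\sum_sU_s(z_s)+\frac1\beta H(q)-\hat\lambda\cdot(Az-Bq)$$

over all $z\ge0$ and all distributions $q$. By (3), $\hat p=p(\hat\lambda)$. Moreover, for all $z,\lambda\ge0$,

$$(z-\hat z)\cdot\big(U'(\hat z)-A^T\hat\lambda\big)\le0,\qquad(\lambda-\hat\lambda)\cdot(A\hat z-B\hat p)\le0. \tag{4}$$

The first inequality is the first-order condition in $z$. The second follows from feasibility and complementary slackness.

### C. Primal-Dual Algorithm Over a Markov Chain

For each $\lambda\ge0$, let $Q(\lambda)$ be the generator of an irreducible continuous-time Markov chain on $\mathcal F$ with stationary distribution $p(\lambda)$. We require $Q(\lambda)$ to be continuous in $\lambda$.

Write $x=(z,\lambda)$, $\hat x=(\hat z,\hat\lambda)$, and

$$d(x,q)=\big(U'(z)-A^T\lambda,\ Az-Bq\big).$$

The algorithm starts from any $x(1)\ge0$ and any configuration. In period $m$, conditionally on the past, the chain runs from its current state with generator $Q(\lambda(m))$ for time $T_m$. Let $\bar p_f(m)$ be the fraction of this period spent in state $f$, so that the measured service is $B\bar p(m)$. The update is

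$$x(m+1)=\big[x(m)+\epsilon(m)\,d\big(x(m),\bar p(m)\big)\big]^+, \tag{5}$$

where $[\cdot]^+$ is the coordinatewise positive part. The step sizes $\epsilon(m)$ and intervals $T_m$ are deterministic and positive, and satisfy

$$\sum_m\epsilon(m)=\infty,\qquad\sum_m\epsilon(m)^2<\infty,\qquad\sum_m\frac{\epsilon(m)}{T_m}<\infty. \tag{6}$$

We need one fact about the chain.

**Lemma 1:** For every $K>0$ there is a constant $C_K$ with the following property. Let $\lambda\in[0,K]^L$ and $T>0$, and run the chain with generator $Q(\lambda)$ from any state. Then its occupation distribution $\bar p$ over $[0,T]$ satisfies

$$E\,D\big(\bar p\,\|\,p(\lambda)\big)\le C_K/T.$$

Appendix A gives the proof.

## III. Case 1: Utility Maximization in CSMA Networks

### A. Settings

Here $L$ is a set of unit-capacity links, and $\mathcal F$ consists of all independent sets of their conflict graph. Set $A_{ls}=1$ when link $l$ is on the route of user $s$, and $B_{lf}=1$ when $l\in f$. All other entries are zero. Then (1) is the problem $\mathbf{MP-MA}$ of [1, (23)], and (5) is the algorithm [1, (26)].

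In the CSMA chain, an idle link $l$ with no active neighbor becomes active at rate $e^{\beta\lambda_l}$, and an active link becomes idle at rate 1. Every state communicates with $\emptyset$, the rates are continuous in $\lambda$, and (2) satisfies detailed balance. Thus the requirements of Section II-C hold. In addition,

$$p_{\{l\}}(\lambda)/p_\emptyset(\lambda)=e^{\beta\lambda_l}\qquad\forall l\in L, \tag{7}$$

so $p(\lambda)$ determines $\lambda$. In particular, $\hat\lambda$ is unique.

### B. Convergence

**Theorem 1:** In the CSMA setting, let the utilities be as in Section II-A and let (6) hold. Assume that the iterates of (5) are bounded with probability 1. Then, with probability 1,

$$z(m)\to\hat z,\qquad\lambda(m)\to\hat\lambda,\qquad p(\lambda(m))\to\hat p.$$

Appendix B gives the proof.

*Remarks:* This statement contains [1, Th. 2]. The bound on the iterates may depend on the sample path. We do not use the assumptions of [1] that $T_m$ is nondecreasing and that $U_s$ is twice differentiable. The next result removes the boundedness assumption as well.

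**Proposition 1:** In the setting of Section II, where $U_s'(0)<\infty$ and $\sum_m\epsilon(m)^2<\infty$, the iterates of (5) are bounded for every sequence of distributions $\bar p(m)$.

Appendix C gives the proof.

### C. Discussions

We compare our argument with earlier work in three respects.

First, the proof in [1], following [3], splits the measurement error into a bias and a martingale difference. It bounds the bias by uniformization, an eigenvalue estimate, and Cheeger's inequality. It then uses two martingale convergence theorems to show that the iterates return near the optimum and eventually stay there. The Robbins–Siegmund theorem [6] can merge these last two stages, but it rests on supermartingale convergence and still requires a bound on the bias. In our proof the error is never split. Lemma 1 takes the place of the bias bound, and a sum of nonnegative expectations takes the place of the martingale theory. We give up only the explicit mixing constant, which the theorem does not involve.

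Second, the other approaches have different hypotheses or need more machinery.

- Jiang, Shah, Shin, and Walrand [7] also avoid supermartingale convergence. Their diminishing-step results concern dual algorithms with $\epsilon(m)=1/m$ and $T_m=e^{\sqrt m}$. For that schedule, errors of size $T_m^{-1/2}$ are summable against $\epsilon(m)$. Under (6) they need not be, as $\epsilon(m)=1/m$ and $T_m=\log^2(m+1)$ show.
- Liu *et al.* [8] allow fixed update intervals, for a dual algorithm whose prices are confined to a box. They invoke Borkar's theory of stochastic approximation with controlled Markov noise.
- Atchadé, Fort, and Moulines [4, Th. 6] treat proximal gradient methods under the analog of the last condition in (6). They retain the split into bias and martingale.

Third, our ingredients are known individually. The quadratic Lyapunov function is the one used in [1]. Identity (10) below is the three-point identity for Bregman divergences [9], and Dymetman [10, Cor. 3] states it in exactly this exponential-family form. Lemma 1 combines Doeblin's contraction argument with a standard variance calculation (compare [4, Prop. 5]). The closing step is the usual deterministic form of the Robbins–Siegmund argument [4, Lemma 1]. Using curvature so that only the square of an error matters is familiar from inexact gradient methods [11]. For a dual algorithm, finite marginal utility gives bounded queues in [7, Th. 4].

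The simplification comes from applying the three-point identity to the *measured occupation distribution*. It turns a signed error, typically of order $T_m^{-1/2}$, into a nonnegative one with mean $O(1/T_m)$. The last condition in (6) makes such errors summable.

## IV. Case 2: Path Selection in Wireline Networks

### A. Settings

A configuration $f$ now specifies the paths of all users, and user $s$ receives rate $R_{s,f}\ge0$ under $f$. Assume that each user has $R_{s,f}>0$ for some $f$. Take $L=S$, $A=I$, and $B=(R_{s,f})$. Then (1) is the problem $\mathbf{PS-MA}$ of [1, (31)], and (5) is the algorithm [1, (36)–(37)]. We allow any chain that meets the requirements of Section II-C. A path-swapping chain for this purpose is designed in [1, Sec. IV-E].

### B. Convergence

**Theorem 2:** In this setting, let the utilities be as in Section II-A and let (6) hold. Then $z(m)\to\hat z$, $\lambda(m)\to\hat\lambda$, and $p(\lambda(m))\to\hat p$ with probability 1.

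*Remarks:* Here $p(\lambda)$ need not determine $\lambda$, so the last lines of the proof of Theorem 1 must be replaced. Appendix D does this.

## V. Conclusion

The product form of the stationary distribution lets one bound the effect of a measurement error by a relative entropy. Under (6), these bounds, weighted by the step sizes, have a finite sum on almost every bounded path. The convergence theorem of [1] then follows by a deterministic argument. A separate deterministic argument shows that every path is bounded when marginal utilities are finite.

## Appendix

### A. Proof of Lemma 1

Write $p=p(\lambda)$ and $P_t=e^{tQ(\lambda)}$, and let $Y_t$ be the chain. The entries of $P_1$ are positive by irreducibility and continuous in $\lambda$. By compactness they are all at least some $c>0$ on $[0,K]^L$. Since $p=pP_1$, also $p_f\ge c$ for every $f$.

Fix $f$ and let $h=\mathbf 1_{\{f\}}-p_f$. A stochastic matrix does not increase the oscillation (maximum minus minimum) of a function. The matrix $P_1$ multiplies it by at most $1-c$, because all its rows put mass at least $c$ on a common state. As $P_uh$ has mean zero under $p$, it follows that $|P_uh|\le(1-c)^{\lfloor u\rfloor}$. By the Markov property and $|h|\le1$,

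$$
\begin{aligned}
E(\bar p_f-p_f)^2&=\frac2{T^2}\int_0^T\!\!\int_0^{T-t}E\big[h(Y_t)\,(P_uh)(Y_t)\big]\,du\,dt\\
&\le\frac2T\int_0^\infty(1-c)^{\lfloor u\rfloor}\,du=\frac2{cT}.
\end{aligned}
$$

Finally, $\log y\le y-1$ gives $D(\bar p\|p)\le\sum_f(\bar p_f-p_f)^2/p_f$. So we may take $C_K=2|\mathcal F|/c^2$. ■

### B. Proof of Theorem 1

Put $D_m=D\big(\bar p(m)\|p(\lambda(m))\big)$ and $V(m)=\|x(m)-\hat x\|^2$, with the Euclidean norm.

*Step 1: The errors are summable.* Fix a positive integer $K$. Conditioning on the history at the start of each period and applying Lemma 1, we get

$$E\sum_m\epsilon(m)D_m\,\mathbf 1\{\lambda(m)\in[0,K]^L\}\le C_K\sum_m\frac{\epsilon(m)}{T_m}<\infty.$$

Hence, almost surely, the sum inside the expectation is finite for every $K$. On a bounded path, some $K$ makes all the indicators equal to 1. Therefore, almost surely,

$$\sum_m\epsilon(m)D_m<\infty. \tag{8}$$

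Fix a bounded path satisfying (8). The rest of the proof is deterministic.

*Step 2: The drift inequality.* Let $x=(z,\lambda)\ge0$, let $p=p(\lambda)$, and let $q$ be any distribution. By (4), $(x-\hat x)\cdot d(\hat x,\hat p)\le0$. When we subtract this quantity from $(x-\hat x)\cdot d(x,q)$, the terms containing $A$ cancel, so

$$(x-\hat x)\cdot d(x,q)\le(z-\hat z)\cdot\big(U'(z)-U'(\hat z)\big)-(\lambda-\hat\lambda)\cdot B(q-\hat p). \tag{9}$$

By (2), $\log(p_f/\hat p_f)$ equals $\beta\big(B^T(\lambda-\hat\lambda)\big)_f$ plus a constant independent of $f$. The entries of $q-\hat p$ sum to zero, and therefore

$$
\begin{aligned}
\beta(\lambda-\hat\lambda)\cdot B(q-\hat p)&=\sum_f(q_f-\hat p_f)\log\frac{p_f}{\hat p_f}\\
&=D(q\|\hat p)-D(q\|p)+D(\hat p\|p).
\end{aligned} \tag{10}
$$

Inserting (10) into (9) and using $D(q\|\hat p)\ge0$ yields

$$(x-\hat x)\cdot d(x,q)\le-G(x)+\frac1\beta D\big(q\|p(\lambda)\big), \tag{11}$$

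where

$$G(x)=(z-\hat z)\cdot\big(U'(\hat z)-U'(z)\big)+\frac1\beta D\big(\hat p\|p(\lambda)\big).$$

The function $G$ is continuous. Since each $U_s'$ is strictly decreasing, $G$ is nonnegative and vanishes only if $z=\hat z$ and $p(\lambda)=\hat p$.

*Step 3: Convergence.* Taking positive parts does not increase the distance to $\hat x\ge0$. Thus (5) and (11) give

$$V(m+1)\le V(m)-2\epsilon(m)G(x(m))+r_m,$$

where

$$r_m=\frac2\beta\epsilon(m)D_m+\epsilon(m)^2\big\|d\big(x(m),\bar p(m)\big)\big\|^2.$$

The vectors $d(x(m),\bar p(m))$ are bounded along our path, so $\sum_m r_m<\infty$ by (6) and (8). The nonnegative sequence $V(m)+\sum_{k\ge m}r_k$ decreases by at least $2\epsilon(m)G(x(m))$ at step $m$. Consequently,

$$V(m)\ \text{converges},\qquad\sum_m\epsilon(m)G(x(m))<\infty. \tag{12}$$

Since $\sum_m\epsilon(m)=\infty$, we have $\liminf G(x(m))=0$. The bounded sequence $x(m)$ therefore has a limit point at which $G$ vanishes. By (7), that point is $\hat x$. So the limit of $V(m)$ is zero, which means $x(m)\to\hat x$. By continuity, $p(\lambda(m))\to\hat p$. ■

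### C. Proof of Proposition 1

We use the following observation twice. Suppose that real sequences $u_m$ and $v_m$ satisfy $0\le v_m\le K$ and

$$u_{m+1}\le u_m+\epsilon(m)v_m\ \ \text{for all } m,\qquad v_{m+1}\le[v_m-\epsilon(m)u_m]^+\ \ \text{whenever }u_m\ge0. \tag{13}$$

Then $u_m$ is bounded above. To see this, let $W_m=\max\{K^2,\ ([u_m]^+)^2+v_m^2\}$. We claim that

$$W_{m+1}\le\big(1+\epsilon(m)^2\big)W_m.$$

For $u_m\ge0$, this follows from $(u+\epsilon v)^2+(v-\epsilon u)^2=(1+\epsilon^2)(u^2+v^2)$. For $u_m<0$, it follows from $[u_{m+1}]^+\le\epsilon(m)K$ and $v_{m+1}\le K$. Since $\prod_m(1+\epsilon(m)^2)<\infty$, the observation is proved.

Let $M=\max_sU_s'(0)$, and let $b$ be the largest entry of $B$. Whenever $A_{ls}=1$, the update (5) gives

$$
\begin{aligned}
z_s(m+1)&\le\big[z_s(m)+\epsilon(m)(M-\lambda_l(m))\big]^+,\\
\lambda_l(m+1)&\ge\lambda_l(m)+\epsilon(m)(z_s(m)-b).
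\end{aligned} \tag{14}
$$

*Step 1: Rates.* Fix $s$ and choose $l$ with $A_{ls}=1$. By (14), the sequences $u_m=z_s(m)-b$ and $v_m=[M-\lambda_l(m)]^+\le M$ satisfy (13). Hence every rate is bounded.

*Step 2: Prices.* Fix $l$ and take $u_m=\lambda_l(m)-M$ and $v_m=(Az(m))_l$, which is bounded by Step 1. The first part of (13) holds because $B\bar p(m)\ge0$. For the second part, sum the first line of (14) over the users with $A_{ls}=1$, and use

$$\sum_s[a_s-t]^+\le\Big[\sum_sa_s-t\Big]^+\qquad(a_s\ge0,\ t\ge0).$$

Hence every price is bounded. ■

### D. Proof of Theorem 2

All entries of $\hat p$ are positive, and so are those of $B\hat p$. Since $A=I$ and the utilities are strictly increasing, $\hat z=B\hat p>0$. Then (4) gives $\hat\lambda=U'(\hat z)$.

The iterates are bounded by Proposition 1. Appendix B uses only the setting of Section II up to and including (12), so (12) holds almost surely. Fix such a path, and let $C$ bound $\|d(x(m),\bar p(m))\|$ along it.

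Fix $\tau>0$. For each $m$, let $n=n(m)$ be the first index with $\sum_{k=m}^{n-1}\epsilon(k)\ge\tau$. Then

$$\|x(k)-x(m)\|\le C\tau\qquad(m\le k<n). \tag{15}$$

By (12), $\min_{m\le k<n}G(x(k))\to0$ as $m\to\infty$. The path is bounded and $G$ vanishes only where $z=\hat z$, so $\min_{m\le k<n}\|z(k)-\hat z\|\to0$. Now (15) gives $\limsup\|z(m)-\hat z\|\le C\tau$. As $\tau$ is arbitrary, $z(m)\to\hat z$.

Because $\hat z>0$, the positive part in the rate update is eventually inactive. For large $m$, therefore,

$$z(n)-z(m)=\sum_{k=m}^{n-1}\epsilon(k)\big(U'(z(k))-\lambda(k)\big).$$

The left side tends to zero, the weights sum to at least $\tau$, and $U'(z(k))\to\hat\lambda$. So the $\epsilon$-weighted average of $\lambda(k)$ over $m\le k<n$ tends to $\hat\lambda$. By (15), this average lies within $C\tau$ of $\lambda(m)$. As $\tau$ is arbitrary, $\lambda(m)\to\hat\lambda$, and hence $p(\lambda(m))\to\hat p$. ■
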